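# WHICH MOMENTS DOES ADAPTIVE WEIGHTING SHRINK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive weighting in MeanFlow makes the network average a reweighted law of its regression targets. Recent work identified the radial weights for which this law never has more total variance than the original. We prove that the same weights shrink every absolute central moment of order $1\le q\le2$, in every dimension and at every stationary prediction. For each such order, no other radial weight has this property. Finite variance is not required. We also control every increasing convex function of the deviation, including all higher moments, after a dimension-free dilation by four. For scalar targets the optimal dilation is two. Finally, the variance guarantee holds for every weighting exponent whenever the stationary prediction has no greater loss than the original mean.

## 1 INTRODUCTION

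MeanFlow and improved MeanFlow multiply each squared regression error by a detached weight $(\|f-Y\|^2+\varepsilon)^{-p}$ (Geng et al., 2025; 2026). Many targets $Y$ are compatible with one input. A stationary prediction $f$ is therefore the mean of a reweighted conditional law, called the *selected law*.

Anonymous (2027) proved that the selected law has no more total variance than the original when $0<p\le1$. For a general weight $\eta$ of the squared residual, that paper showed that the guarantee holds exactly when $\eta(s)$ is nonincreasing and $s\eta(s)$ is nondecreasing. The difficulty is that the two laws have different means. Its proof removes the mean shift through the Pythagorean identity, which is specific to the second moment. It gives no bound on other measures of spread and does not cover targets of infinite variance.

We show that the contraction extends well beyond variance:

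- **A continuum of moments.** The two conditions on $\eta$ are necessary and sufficient for contraction of the $q$th absolute central moment, for each $q\in[1,2]$ (Theorem 1). The earlier theorem is the endpoint $q=2$.
- **Higher moments and tails.** The same weights control every increasing convex function of the deviation, up to a universal dilation (Theorem 3).
- **Every exponent.** For variance, the restriction $p\le1$ can be dropped at any stationary prediction whose loss is at most that of the original mean. This includes all global minimizers (Theorem 5).

## 2 RELATED WORK

**Weighted objectives for generation.** The closest results are Theorems 1 and 7 of Anonymous (2027). We use that paper's selected law and its two-point construction for necessity. Heilmann & Ochs (2026) study flow matching with the unsquared Euclidean loss, including its behavior under target contamination.

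**Moments under a change of center or measure.** Pinelis (2011) found the best constant in $\mathbb E|X-\mathbb EX|^q\le C_q\mathbb E|X|^q$. It exceeds one for $q\ne2$, so recentering generally has a cost at these orders. Móri (2009) proved sharp comparisons of central moments under different measures, motivated by conditioning on an event. Cox (1985) bounded the distance between the mean and the $L^q$ center, with a constant that persists in Hilbert space. Our setting differs in that the change of measure is centered at its own mean.

**Biasing and reweighting.** At $p=1$ and $\varepsilon=0$, the original residual law is the square-bias transform of the selected one (Shevtsova, 2013). Our Lemma 2 compares the unnormalized zero-bias densities of Goldstein & Reinert (1997). Proving a moment bound through a pointwise inequality is a classical method (Kemperman, 1968). Theorem 5 uses the tangent-line bound behind iteratively reweighted least squares (Huber, 1981).

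## 3 MOMENTS OF THE SELECTED LAW

### 3.1 Radial weights and the selected law

Fix the model input, and let $\mathbb P$ be the conditional law of $Y\in\mathbb R^d$, with finite mean $\mu$. Norms are Euclidean. Let $\eta:[0,\infty)\to(0,\infty)$ be continuous. A *stationary prediction* $f_\star$ and its selected law $\mathbb Q$ are defined by

$$\mathbb E_{\mathbb P}\big[\eta(\|Y-f_\star\|^2)(Y-f_\star)\big]=0,\qquad \frac{d\mathbb Q}{d\mathbb P}=\frac{\eta(\|Y-f_\star\|^2)}{\mathbb E_{\mathbb P}\,\eta(\|Y-f_\star\|^2)}.$$

Thus $\mathbb E_{\mathbb Q}Y=f_\star$. We compare

$$M_q(\mathbb P)=\mathbb E_{\mathbb P}\|Y-\mu\|^q,\qquad M_q(\mathbb Q)=\mathbb E_{\mathbb Q}\|Y-f_\star\|^q .$$

Total variance is $M_2$. Call $\eta$ *admissible* if

$$\eta(s)\text{ is nonincreasing},\qquad s\eta(s)\text{ is nondecreasing}.\tag{1}$$

The inverse-residual weight $\eta(s)=(s+\varepsilon)^{-p}$, with $p,\varepsilon>0$, is admissible exactly when $p\le1$. Both monotonicities are then strict.

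### 3.2 Central-moment characterization

**Theorem 1 (Central moments under radial weighting).** *Fix $q\in[1,2]$ and $d\ge1$. The inequality*

$$M_q(\mathbb Q)\le M_q(\mathbb P)\tag{2}$$

*holds for every finitely supported $\mathbb P$ on $\mathbb R^d$ and every stationary prediction if and only if $\eta$ is admissible.*

*For admissible $\eta$, it holds for every $\mathbb P$ with a finite $q$th moment. It is strict if both monotonicities in (1) are strict and $\|Y-f_\star\|$ is not almost surely constant.*

*In particular, inverse-residual weighting satisfies (2) for $0<p\le1$. For every $p>1$, the ratio $M_q(\mathbb Q)/M_q(\mathbb P)$ is unbounded.*

Put $X=Y-f_\star$ and $h(r)=\mathbb E_{\mathbb P}[\eta(\|X\|^2)]/\eta(r^2)$. For an admissible weight, $h$ is positive and continuous, and

$$d\mathbb P=h(\|X\|)\,d\mathbb Q,\qquad \mathbb E_{\mathbb Q}X=0,\qquad h(r)\text{ is nondecreasing},\qquad h(r)/r^2\text{ is nonincreasing}.\tag{3}$$

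Appendix A.1 reduces the problem to $d=1$. On the line, selection lowers the covariance with every monotone function.

**Lemma 2 (Covariance comparison).** *Assume (3) on $\mathbb R$, and let $m=\mathbb E_{\mathbb P}X$. If $g$ is nondecreasing and $\mathbb E_{\mathbb P}[(1+|X|)|g(X)|]<\infty$, then*

$$\mathbb E_{\mathbb Q}[Xg(X)]\le\mathbb E_{\mathbb P}[(X-m)g(X)].\tag{4}$$

*The inequality is strict if both monotonicities in (3) are strict, $|X|$ is nonconstant, and $g(x)>g(x')$ whenever $x>0\ge x'$.*

*Proof.* Abbreviate $h=h(|x|)$ and $h'=h(|x'|)$. Define the antisymmetric kernel

$$K(x,x')=(x-x')(h-1)(h'-1)+(x+x')(h-h').$$

Averaging $x'$ under $\mathbb Q$ gives $h(x-m)-x$. The right side of (4) minus the left side is therefore

$$\tfrac12\,\mathbb E_{\mathbb Q\otimes\mathbb Q}\big[K(X,X')(g(X)-g(X'))\big].$$

All terms are integrable, since $h\ge h(0)>0$.

Let $x>x'$. Then $x+x'$ has the sign of $|x|-|x'|$, so $(x+x')(h-h')\ge0$. Since $h(r)/r^2$ is nonincreasing,

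$$\frac{|x+x'|}{x-x'}\ge\frac{\big||x|-|x'|\big|}{|x|+|x'|}\ge\frac{|\sqrt h-\sqrt{h'}|}{\sqrt h+\sqrt{h'}}.$$

Consequently,

$$\frac{K(x,x')}{x-x'}\ge(h-1)(h'-1)+(\sqrt h-\sqrt{h'})^2=(\sqrt{hh'}-1)^2\ge0 .$$

Under strict monotonicity, the first inequality in this last display is strict whenever $|x|\ne|x'|$. If $|X|$ is nonconstant, such pairs with $x>0\ge x'$ have positive probability. □

Taking $g(x)=x$ gives $q=2$, and $g(x)=\operatorname{sgn}x$ gives $q=1$. For intermediate orders, the two moments call for different functions $g$, centered at $0$ and at $m$. Appendices A.2 and A.3 construct a single function, depending on $h$ and $m$, that serves for both. Necessity is proved in Appendix A.5.

### 3.3 Higher moments and tails

**Theorem 3 (Convex functions of the deviation).** *Let $\eta$ be admissible and let $\mathbb P$ have a finite first moment. For every stationary prediction and every convex nondecreasing $\phi:[0,\infty)\to\mathbb R$,*

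$$\mathbb E_{\mathbb Q}\,\phi(\|Y-f_\star\|)\le\mathbb E_{\mathbb P}\,\phi(C\|Y-\mu\|),\tag{5}$$

*where $C=2$ if $d=1$ and $C=4$ in every dimension. For inverse-residual weighting, no $C<2$ works at $p=1$, and no finite $C$ works for $p>1$.*

Thus $M_q(\mathbb Q)^{1/q}\le4M_q(\mathbb P)^{1/q}$ for all $q\ge1$. The same factor applies to the sub-Gaussian and sub-exponential norms of the deviation. The proof is in Appendix A.4. Some loss is unavoidable at high orders, as Appendix A.5 shows.

**Proposition 4 (Orders at which contraction fails).** *For inverse-residual weighting with any $0<p\le1$ and $\varepsilon>0$, inequality (2) fails on the line for every $0<q<1$ and every $q>3$. For $p=1$ and $d\ge2$, it also fails at $q=3$.*

## 4 VARIANCE CONTRACTION AT EVERY EXPONENT

Let $\rho(s)=\int_0^s\eta$. The stationary predictions are the critical points of the loss $\mathcal L(f)=\mathbb E_{\mathbb P}\,\rho(\|Y-f\|^2)$. For $p>1$, Anonymous (2027) constructed local minima at which variance increases. Such minima must have greater loss than the original mean.

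**Theorem 5 (Predictions no worse than the mean).** *Let $\eta$ be nonincreasing and let $\mathbb P$ have a finite second moment. If $f_\star$ is stationary and $\mathcal L(f_\star)\le\mathcal L(\mu)$, then*

$$M_2(\mathbb Q)\le\rho^{-1}\big(\mathcal L(\mu)\big)\le M_2(\mathbb P).$$

*For inverse-residual weighting with any $p>0$, this reads*

$$M_2(\mathbb Q)+\varepsilon\le\Big(\mathbb E_{\mathbb P}(\|Y-\mu\|^2+\varepsilon)^{1-p}\Big)^{1/(1-p)}\le M_2(\mathbb P)+\varepsilon,$$

*with the geometric mean at $p=1$.*

*Proof.* Let $T=M_2(\mathbb Q)$. Concavity of $\rho$ gives

$$\rho(T)\le\rho(\|X\|^2)+\eta(\|X\|^2)(T-\|X\|^2).$$

The last term has $\mathbb P$-mean zero by the definition of $\mathbb Q$. Hence $\rho(T)\le\mathcal L(f_\star)\le\mathcal L(\mu)\le\rho(M_2(\mathbb P))$, where the last step is Jensen's inequality. Since $\rho$ is strictly increasing, the claim follows. □

## 5 CONCLUSION

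The weights that always shrink variance also shrink every central moment of order between one and two, and they control tails up to a universal factor. Two questions remain open. We have not determined for which $q\in(2,3]$ contraction holds with constant one, apart from the failure in Proposition 4. For $d\ge2$, we locate the best dilation in Theorem 3 only within $[2,4]$. All results concern the conditional target law at a fixed input.

## A PROOFS

### A.1 Reduction to the line

Assume (3). Write $\mathbb E_{\mathbb P}X=me$, with $m\ge0$ and $\|e\|=1$. Set

$$R=\|X\|,\qquad S=\|X-me\|,\qquad \xi=\langle X,e\rangle/R,$$

with $\xi=0$ when $R=0$. Given $X$, let $\tilde X=\pm R$ with probabilities $(1\pm\xi)/2$. Then

$$|\tilde X|=R,\qquad \mathbb E[\tilde X\mid X]=\langle X,e\rangle,\qquad \mathbb E[(\tilde X-m)^2\mid X]=S^2 .$$

The laws of $\tilde X$ under $\mathbb Q$ and $\mathbb P$ thus satisfy (3) with the same $h$, and their means are $0$ and $m$. For $q\le2$, conditional Jensen gives

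$$\mathbb E_{\mathbb Q}|\tilde X|^q=M_q(\mathbb Q),\qquad \mathbb E_{\mathbb P}|\tilde X-m|^q\le M_q(\mathbb P).$$

It therefore suffices to prove (2) and its strict form on the line.

Lemma 2 covers $q=1$ and $q=2$. With $g(x)=\operatorname{sgn}(x)|x|^{q-1}$, it also covers $m=0$. After rescaling, the remaining case is $1<q<2$ and $m=1$.

### A.2 Two tangent inequalities

Let $a=q-1\in(0,1)$ and define

$$\psi(z)=z^a,\qquad F(z)=z(z+1),\qquad D(z)=\psi(z+1)-\psi(z),$$

$$k(z)=-D'(z)=\psi'(z)-\psi'(z+1),\qquad \ell(z)=\frac{k(z)F(z)}{2z+1}.$$

We use three facts on $(0,\infty)$.

**(F1)** *$k$ is positive and nonincreasing, and $kF$ is nondecreasing.* The formula $z^{a-1}=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{b^{a-1}}{z+b}\,db$ expresses $k$ as a positive mixture of the functions $1/((z+b)(z+1+b))$. Each of these has the stated properties.

**(F2)** *$\psi'(z)\ge(z+1)k(z)$ and $\psi'(z+1)\ge zk(z)$.* Both are equivalent to $(z+1)\psi'(z+1)\ge z\psi'(z)$.

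**(F3)** *$\psi+\ell$ is nondecreasing, and $0<\ell(z)\le\psi(z+1)$.* By (F1) and (F2), $\ell'\ge-2kF/(2z+1)^2\ge-k/2\ge-\psi'$. Also $\ell(z)\le zk(z)\le\psi'(z+1)\le1$.

**Lemma 6.** *For $z>0$, $s\ge0$ and $n=F(s)/F(z)$,*

$$(1-n)\big(\psi(z)+\ell(z)-\psi(s)\big)-D(s)\ge-D(z),\tag{6}$$

$$(n-1)\big(\psi(s+1)-\psi(z+1)+\ell(z)\big)+D(s)\ge D(z).\tag{7}$$

*Proof.* Put $t=s-z$. Concavity of $\psi$ and convexity of $r\psi(r)$ give

$$\psi(s)-\psi(z)\le\psi'(z)t,\qquad s\big(\psi(s)-\psi(z)\big)\ge z\psi'(z)t .$$

The same bounds hold with $(s,z)$ replaced by $(s+1,z+1)$. Moreover,

$$(n-1)\ell(z)=k(z)t+\frac{k(z)t^2}{2z+1}.$$

The left side of (6) minus its right side is

$$n\big(\psi(s)-\psi(z)\big)-\big(\psi(s+1)-\psi(z+1)\big)-(n-1)\ell(z)\ \ge\ t^2\Big(\frac{\psi'(z)}{z+1}-\frac{k(z)}{2z+1}\Big)\ge0 .$$

For (7), the difference is

$$n\big(\psi(s+1)-\psi(z+1)\big)-\big(\psi(s)-\psi(z)\big)+(n-1)\ell(z)\ \ge\ t^2\Big(\frac{\psi'(z+1)}{z}+\frac{k(z)}{2z+1}\Big)\ge0.\qquad\square$$

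### A.3 Orders between one and two

We construct a nondecreasing function $g$ and a constant $\lambda$ such that, for all real $x$,

$$W(x):=h(|x|)|x-1|^q-|x|^q-\big[h(|x|)(x-1)-x\big]g(x)\ \ge\ \lambda x.\tag{8}$$

Taking $\mathbb Q$-expectations then gives

$$M_q(\mathbb P)-M_q(\mathbb Q)\ge\mathbb E_{\mathbb P}[(X-1)g(X)]-\mathbb E_{\mathbb Q}[Xg(X)],$$

and Lemma 2 completes the proof.

**Step 1: the test function.** For $u,v>0$, let

$$\alpha(v)=h(v)\frac{v-1}{v},\qquad \beta(u)=h(u)\frac{u+1}{u}.$$

On $[1,\infty)$, $\alpha$ increases strictly and continuously from $0$ to $\sup h$. This supremum exceeds one, because $\mathbb E_{\mathbb Q}h=1$ and $\mathbb P\ne\mathbb Q$. Hence there is a unique $z_\star>0$ with $\alpha(z_\star+1)=1$. Equivalently,

$$h(z_\star+1)=1+\frac1{z_\star}=\frac{(z_\star+1)^2}{F(z_\star)}.\tag{9}$$

Set $A=\psi(z_\star)+\ell(z_\star)$. For a constant $B\ge0$ chosen in Step 2, define $g(0)=0$ and

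$$g(v)=\max\{\psi((v-1)_+),A\},\qquad g(-u)=-\min\{\psi(u+1),B\}.$$

This $g$ is nondecreasing and grows at most like $|x|^a$. It is positive exactly on $(0,\infty)$, so the strict form of Lemma 2 also applies.

Put $W_+(v)=W(v)/v$ and $W_-(u)=W(-u)/u$. Substitution gives

$$W_+(v)=(1-\alpha(v))\big(A-\psi(v-1)\big)_+-D(v-1)\qquad(v\ge1),$$

$$W_-(u)=(\beta(u)-1)\big(\psi(u+1)-B\big)_++D(u)\qquad(u>0).$$

We will take $\lambda=\min W_+$ and prove $W_-\ge-\lambda$. Since $W(0)=h(0)>0$, this gives (8).

**Step 2: locating the minimum of $W_+$.** For $0<v\le1$, we have $\alpha(v)\le0$ and $g(v)=A$. Hence $W_+(v)\ge A-1=W_+(1)$.

For $v\ge z_\star+1$, (3) and (9) give $\alpha(v)\le F(v-1)/F(z_\star)$. We claim that

$$W_+(v)\ge-D(z_\star)=W_+(z_\star+1).$$

If $\psi(v-1)\le A$, this follows from (6). Otherwise it holds because $D$ decreases. By continuity, $W_+$ therefore attains its minimum in $[1,z_\star+1]$.

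On that interval, consider

$$\Theta(v)=\frac{A-\psi(v-1)}{v}-D(v-1).$$

By (F2), $\Theta'(v)\le-\psi'(v-1)/v+k(v-1)\le0$. If $h(v)<1$, choose $t\in(v,z_\star+1)$ with $h(t)=1$. Then $W_+(v)\ge\Theta(v)\ge\Theta(t)=W_+(t)$.

We may thus fix a minimizer $v\in[1,z_\star+1]$ with $h(v)\ge1$. Define $s$, $\omega$, $z>0$ and $B$ by

$$s=v-1,\qquad \omega=1-\alpha(v)\in[0,1],\qquad F(z)=\frac{v^2}{h(v)},\qquad B=\psi(z+1)-\ell(z).$$

Here $B\ge0$ by (F3), and $\alpha(v)=F(s)/F(z)$. Using $\alpha(v)\le1$, the monotonicity of $r^2/h(r)$, and $h(v)\ge1$, we obtain

$$s\le z\le z_\star,\qquad z<\sqrt{F(z)}\le v.\tag{10}$$

It remains to prove $W_+(v)+W_-(u)\ge0$ for every $u>0$.

**Step 3: the case $u\le v$.** By (F3), $A\ge\psi(z)+\ell(z)$. Hence (6) gives $W_+(v)\ge-D(z)$.

By (3), $\beta(u)\ge F(u)/F(z)$. If $\psi(u+1)\ge B$, then (7) gives $W_-(u)\ge D(z)$. Otherwise $u<z$, and $W_-(u)=D(u)\ge D(z)$.

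**Step 4: the case $u>v$.** Put $\nu=\beta(u)-1$. Since $h(u)\ge h(v)\ge1$,

$$\nu\ge h(u)-1\ge h(v)-1,\qquad \nu\ge h(u)/u>0 .$$

In particular,

$$1-\omega v=(h(v)-1)s\le\nu s.\tag{11}$$

By (10), $u>z$, so

$$W_+(v)+W_-(u)=\omega\ell(z_\star)+\nu\ell(z)+\omega\int_s^{z_\star}\psi'(x)\,dx+\nu\int_z^u\psi'(x+1)\,dx-\int_s^uk(x)\,dx .$$

Applying (F2) yields

$$W_+(v)+W_-(u)\ge\omega\ell(z_\star)+\nu\ell(z)-\int_s^uk(x)\big[1-\omega(x+1)\mathbf 1_{x\le z_\star}-\nu x\mathbf 1_{x\ge z}\big]dx.\tag{12}$$

We split the integral into three ranges.

*The range $[s,z]$ contributes at most $\nu\ell(z)$.* By (11), the bracket is at most $\nu s$. If $s=0$, the claim follows. Otherwise (F1) gives

$$\int_s^zk\le k(z)F(z)\int_s^z\frac{dx}{F(x)}=k(z)F(z)\log\frac{z(s+1)}{s(z+1)}\le k(z)F(z)\frac{z-s}{s(z+1)}.$$

By (10), $v\ge\sqrt{F(z)}\ge2F(z)/(2z+1)$. This rearranges to $(z-s)/(z+1)\le1/(2z+1)$, proving the claim.

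*The range $[z,\min(u,z_\star)]$ contributes at most zero.* There, (11) gives $\omega(x+1)+\nu x\ge\omega v+\nu s\ge1$.

*If $u>z_\star$, the range $[z_\star,u]$ contributes at most $\omega\ell(z_\star)$.* The bracket is now $1-\nu x$, so we may assume $\gamma:=1-\nu z_\star>0$. Then $u<z_\star+1$, since otherwise (9) would give $\nu\ge1/z_\star$. By (3) and (9),

$$\nu\ge\frac{h(u)}u\ge\frac{u}{F(z_\star)},\qquad\text{hence}\qquad \gamma\le1-\frac u{z_\star+1}\le\frac1{z_\star+1}.$$

Since $\alpha(u)\ge\alpha(v)$, we also have

$$u\omega\ge u(1-\alpha(u))=1-(h(u)-1)(u-1)\ge\gamma .$$

As $k$ is nonincreasing, the contribution is at most

$$k(z_\star)\int_{z_\star}^\infty(1-\nu x)_+dx=\frac{k(z_\star)\gamma^2}{2\nu}\le k(z_\star)\cdot\frac{u\omega}{z_\star+1}\cdot\frac{F(z_\star)}{2u}\le\omega\ell(z_\star).$$

The right side of (12) is therefore nonnegative. This proves (8), and with it the sufficiency and strictness claims of Theorem 1. □

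### A.4 Convex functions of the deviation

We prove (5), using the notation of Appendix A.1. Subtract a constant so that $\phi(0)=0$. If $m=0$, then $S=R$. Chebyshev's association inequality for the nondecreasing functions $h$ and $\phi$ then gives (5) with $C=1$. Assume $m>0$ from now on.

**A truncated first-moment bound.** We first show

$$\mathbb E_{\mathbb Q}R\le C\,\mathbb E_{\mathbb P}\big[S\,\mathbf 1_{CS\ge2m}\big].\tag{13}$$

For $d=1$, Lemma 2 with $g=-\mathbf 1_{x<0}$ gives $\frac12\mathbb E_{\mathbb Q}R\le\mathbb E_{\mathbb P}[S\mathbf 1_{X<0}]$. Since $S\ge m$ when $X<0$, this proves (13) with $C=2$.

For general $d$, let $c=\sqrt3/2$. On $\{S<m/2\}$ we have $\xi\ge c$. On this event, modify the construction of $\tilde X$ by sending a fraction $\xi$ of the mass to $+R$ and discarding the rest.

This produces measures $\mathbb Q'$ and $\mathbb P'=h(|x|)\mathbb Q'$ on the line. Their masses $b_Q,b_P$ lie in $[c,1]$, and their first moments are still $0$ and $m$. Their normalizations satisfy (3), so Lemma 2 with the same $g$ gives

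$$\frac c2\,\mathbb E_{\mathbb Q}R\le\frac1{2b_Q}\int|x|\,d\mathbb Q'\le\frac1{b_P}\int_{x<0}\Big(|x|+\frac m{b_P}\Big)d\mathbb P'\le\frac1{c^2}\mathbb E_{\mathbb P}\Big[(R+m)\frac{1-\xi}2\mathbf 1_{S\ge m/2}\Big].$$

Now $(R+m)(1-\xi)=\langle X-me,\,X/R-e\rangle\le2S$, reading $X/R$ as zero when $R=0$. Since $2/c^3<4$, (13) follows with $C=4$.

**Passing to $\phi$.** The function $\tau(r)=\phi(r)/r$ is nonnegative and nondecreasing. Put $\chi(r)=(\tau(r)-\tau(2m))_+$, with $\chi(0)=0$. Apply Lemma 2 to $\tilde X$ with $g(x)=\operatorname{sgn}(x)\min\{\chi(|x|),N\}$. Using $R-m\xi\le S$ and letting $N\to\infty$ gives

$$\mathbb E_{\mathbb Q}[R\chi(R)]\le\mathbb E_{\mathbb P}[S\chi(R)]\le\mathbb E_{\mathbb P}[S\chi(2S)].$$

The last step holds because $\chi(R)>0$ forces $R>2m$, and hence $R\le2S$. Combining this with (13),

$$\mathbb E_{\mathbb Q}\phi(R)\le\tau(2m)\mathbb E_{\mathbb Q}R+\mathbb E_{\mathbb Q}[R\chi(R)]\le\mathbb E_{\mathbb P}\big[CS\big(\tau(2m)+\chi(CS)\big)\mathbf 1_{CS\ge2m}\big]\le\mathbb E_{\mathbb P}\phi(CS).$$

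**Optimality of two.** Take $p=1$ and equally likely targets $\pm b$, with $b^2>\varepsilon$. As observed by Anonymous (2027), and as substitution confirms, $f_\star=\sqrt{b^2-\varepsilon}$ is stationary. For $\phi(r)=(r-Cb)_+$, the right side of (5) vanishes. Since $\mathbb Q$ charges $-b$, we need $Cb\ge b+f_\star$. Letting $b\to\infty$ gives $C\ge2$. The claim for $p>1$ is proved in Appendix A.5. □

### A.5 Necessity and failure outside the range

Suppose $\mathbb Q$ is finitely supported with mean zero, and set $d\mathbb P\propto d\mathbb Q/\eta(\|x\|^2)$. Then zero is stationary for $\mathbb P$ and selects $\mathbb Q$. All examples below have this form.

**Two-point laws.** For $0<u<v$, let $\mathbb Q$ be the mean-zero law on $\{-u,v\}$. Its mass at $v$ is $\theta=u/(u+v)<1/2$. The corresponding mass $\theta'$ under $\mathbb P$ satisfies

$$\frac{\theta'}{1-\theta'}=\frac uv\cdot\frac{\eta(u^2)}{\eta(v^2)}.$$

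The two central moments are $(u+v)^qj(\theta)$ and $(u+v)^qj(\theta')$, where

$$j(\theta)=\theta(1-\theta)\big[\theta^{q-1}+(1-\theta)^{q-1}\big].$$

For $1\le q\le2$, $j$ is symmetric about $1/2$ and strictly increasing on $(0,1/2]$. So (2) is equivalent to $\theta\le\theta'\le1-\theta$, that is,

$$1\le\eta(u^2)/\eta(v^2)\le v^2/u^2 .$$

Requiring this for all $u<v$, and using continuity at zero, gives (1).

For inverse-residual weighting with $p>1$, fix $u=1$ and let $v\to\infty$. Then $j(\theta)\asymp v^{-1}$ and $j(\theta')\asymp v^{1-2p}$, so the moment ratio diverges. This completes Theorem 1. Taking $\phi(r)=r$ also completes Theorem 3. □

*Proof of Proposition 4.* For $q>3$, expansion gives

$$j(\tfrac12+t)=2^{-q}\big[1+2q(q-3)t^2+O(t^4)\big].$$

When $0<p\le1$, we have $\theta<\theta'<1-\theta$. Hence $j(\theta')<j(\theta)$ for $v$ sufficiently close to $u$.

For $0<q<1$, let $\zeta=\eta(L^2)/\eta(1)$, which tends to zero as $L\to\infty$. Give $\mathbb Q$ mass $\zeta/L$ at $L$ and masses $(1-\zeta/L\mp\zeta)/2$ at $\pm1$. Its mean is zero and $M_q(\mathbb Q)\ge1$. Under $\mathbb P$, the masses at $\pm1$ tend to $1/2$, and the mass at $L$ is asymptotic to $1/L$. Thus $\mu\to1$ and $M_q(\mathbb P)\to2^{q-1}<1$.

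For $q=3$ and $p=1$, first take $\varepsilon=0$ and fix $0<u<1$. Give $\mathbb Q$ mass $1/(1+u)$ at $(-u,0)$, and split the rest equally between $(1,\pm\sqrt y)$. Under $\mathbb P$, the latter pair has mass $w=(1+y)/(1+y+u)$. Therefore

$$M_3(\mathbb P)-M_3(\mathbb Q)=w\big[(1+u)^2(1-w)^2+y\big]^{3/2}+(1-w)w^3(1+u)^3-\frac{u^3+u(1+y)^{3/2}}{1+u}.$$

At $y=0$, this expression vanishes and has derivative $-u(1-u)^3/(1+u)^2<0$. It is therefore negative for small $y>0$. By continuity, the failure persists for small $\varepsilon>0$. Rescaling the targets gives any prescribed $\varepsilon$. □
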